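\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,upgreek}
\usepackage[text={6.5in,9.5in},centering]{geometry}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathrm{E}\,}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\set}[1]{\underline{#1}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Zero-free regions and convolution representations for random diagonal sums of large Bernoulli matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_n=\sum_{j=1}^nX_{j,\pi(j)}$ be the random diagonal sum of an $n\times n$ matrix of independent Bernoulli variables. Its distribution is known to be a mixture of convolutions of distributions on $\{0,1,2\}$. We show that no mixing is needed if $n$ is large and all success probabilities lie in $[n^{-1/20},1-n^{-1/20}]$: then $S_n$ is distributed exactly as a sum of independent $\{0,1,2\}$-valued random variables. Under the same assumptions, its distribution is log-concave, so that its smoothness equals its L\'evy concentration at zero. The representation can fail if $n^{-1/20}$ is replaced with $\lambda/n$, where $\lambda<1$. The main step is to prove that, for large $n$, the permanent of $(1+\omega_ja_{j,r})$ does not vanish if $a_{j,r}\in[-1,1]$ and the complex numbers $\omega_j$ satisfy $|\omega_j|\le1-n^{-1/20}$. This radius is asymptotically optimal.
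\end{abstract}

\section{Introduction and main results}

A bounded counting variable whose generating function has no zeros in the open right half-plane is distributed as a sum of independent random variables with values in $\{0,1,2\}$. If all zeros are real, Bernoulli summands suffice. Such representations make the theory of independent summands available for sums of dependent variables; see, for instance, Vatutin and Mikhailov \cite{VM}, Pitman \cite{Pitman} and Lebowitz et al.\ \cite{LPRS}.

Let $n\ge2$, $m=\lfloor n/2\rfloor$ and $\set n=\{1,\dots,n\}$. We consider independent Bernoulli variables $X_{j,r}$, $j,r\in\set n$, with success probabilities $p_{j,r}\in[0,1]$, and an independent uniform random permutation $\pi$ of $\set n$. The random diagonal sum and the generating function of the random diagonal are
\[
S_n=\sum_{j=1}^nX_{j,\pi(j)},\qquad
G(z_1,\dots,z_n)=\EE\prod_{j=1}^nz_j^{X_{j,\pi(j)}}
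=\frac1{n!}\per(1-p_{j,r}+p_{j,r}z_j),
\]
where $\per$ is the permanent. If all $p_{j,r}$ are $0$ or $1$, then $n!\,\EE z^{S_n}$ is the hit polynomial of a board in rook theory.

Roos \cite{Roos} gave upper bounds for the smoothness and the concentration
\[
d_{\mathrm{TV}}(S_n,1+S_n)=\frac12\sum_{k}|P(S_n=k)-P(S_n=k-1)|,\qquad
\mathrm{Conc}(S_n;0)=\max_kP(S_n=k).
\]
His starting point \cite[Lemma 2.1]{Roos} is to cut a diagonal into $2\times2$ blocks. In the Bernoulli case, this writes the distribution of $S_n$ as a mixture of $n!$ convolutions. Each of them has $m$ factors on $\{0,1,2\}$ and, for odd $n$, one Bernoulli factor. We ask whether a single convolution of this form is enough.

In general it is not, as the number of fixed points of $\pi$ shows. However, for large $n$, the answer is positive as soon as the $p_{j,r}$ keep a small distance from $0$ and $1$. No structure of the matrix is required. Throughout the paper, let
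\[
\eps=n^{-1/20},
\]
and let $n_0$ be a sufficiently large absolute constant.

\begin{theorem}\label{t1}
Let $n\ge n_0$ and
\begin{equation}\label{margin}
\eps\le p_{j,r}\le1-\eps\quad\text{for all }j,r\in\set n.
\end{equation}
\begin{enumerate}
\item We have $G(z_1,\dots,z_n)\ne0$ whenever $\re z_j\ge0$ for all $j\in\set n$.
\item The sum $S_n$ has the same distribution as $Y_0+Y_1+\dots+Y_m$, where the $Y_i$ are independent, $Y_1,\dots,Y_m$ take values in $\{0,1,2\}$, and $Y_0$ is Bernoulli for odd $n$ and zero for even $n$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Bernoulli representations are known under monotonicity assumptions. See \cite{VM} for the hypergeometric distribution and Haglund et al.\ \cite{HOW} for Ferrers boards. The theorem of Br\"and\'en et al.\ \cite{BHVW} covers all matrices $(p_{j,r})$ with non-increasing columns. Under \eqref{margin} alone, Bernoulli summands do not suffice, since non-real zeros occur by Theorem \ref{t4}(a) below.
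\item Let the assumptions of Theorem \ref{t1} hold. Putting some of the $z_j$ equal to $1$, we see that every partial sum of the random diagonal is also distributed as a sum of independent $\{0,1,2\}$-valued variables. Further, by the Hermite--Biehler theorem, the polynomials $g_0,g_1$ in $\EE z^{S_n}=g_0(z^2)+zg_1(z^2)$ have only negative zeros. Hence, given the parity of $S_n$, the variable $\lfloor S_n/2\rfloor$ is distributed as a sum of independent Bernoulli variables.
\end{enumerate}
\end{remark}

In the same range, the two quantities estimated in \cite{Roos} coincide.

\begin{theorem}\label{t2}
Let $n\ge n_0$ and let \eqref{margin} hold. Then the sequence $(P(S_n=k))_{0\le k\le n}$ is positive and log-concave, and
\[
d_{\mathrm{TV}}(S_n,1+S_n)=\mathrm{Conc}(S_n;0)=\frac{1+o(1)}{\sqrt{2\uppi\,\Var S_n}},
\]
where $o(1)$ tends to zero as $n\to\infty$, uniformly under \eqref{margin}.
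\end{theorem}

Some restriction is needed here as well. Let $p_{j,r}=1$ if exactly one of $j,r$ is at most $m$, and $p_{j,r}=0$ otherwise. Then $S_n/2$ is hypergeometric, the total variation distance is $1$, and the concentration is of order $n^{-1/2}$.

Both theorems rest on the following result, which does not require \eqref{margin}.

\begin{theorem}\label{t3}
Let $n\ge n_0$. If $a_{j,r}\in[-1,1]$, $\omega_j\in\CC$ and $|\omega_j|\le1-\eps$ for all $j,r\in\set n$, then
\[
\per(1+\omega_ja_{j,r})\ne0.
\]
Equivalently, for arbitrary $p_{j,r}\in[0,1]$, we have $G(z_1,\dots,z_n)\neq0$ whenever $|z_j-1|\le(1-\eps)|z_j+1|$ for all $j\in\set n$.
\end{theorem}

\begin{remark}
The closest earlier result known to us is due to Barvinok \cite[Theorem 1.3]{Barvinok}: for every $n$, the permanent is non-zero if all entries are within distance $\frac12$ of $1$. This yields the assertions of Theorem \ref{t1} for $p_{j,r}\in[\frac14,\frac34]$. Other entrywise zero-free regions can be found in \cite[Theorem 1.2]{Barvinok} and Etingof \cite{Etingof}. For general complex entries, the radius $1/\sqrt2$ fails for infinitely many $n$, by an example of Bukh \cite[Section 4.1]{Barvinok}. Theorem \ref{t3} passes this barrier because, in each row, the deviation from $1$ is a complex multiple of a real vector.
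\end{remark}

Our last theorem concerns optimality. We call $\zeta\in\CC$ a limit zero if there are matrices $(p_{j,r})$ of sizes $n\to\infty$ and zeros $\zeta_n$ of $\EE z^{S_n}$ with $\zeta_n\to\zeta$.

\begin{theorem}\label{t4}
\begin{enumerate}
\item The set of limit zeros is $\{\zeta\in\CC\,|\,\re\zeta\le0\}$. It does not change if we admit only matrices with entries in $\{0,1\}$, or only matrices satisfying \eqref{margin}.
\item Fix $\lambda\in[0,1)$, and let $p_{j,j}=1-\lambda/n$ and $p_{j,r}=\lambda/n$ for $j\ne r$. For all sufficiently large $n$, the sum $S_n$ is not distributed as a finite sum of independent $\{0,1,2\}$-valued random variables.
\end{enumerate}
\end{theorem}

Thus the half-plane in Theorem \ref{t1} cannot be enlarged by any fixed open set, and the radius in Theorem \ref{t3} is asymptotically best possible. The smallest admissible margin in Theorem \ref{t1} lies between $(1-o(1))/n$ and $n^{-1/20}$. We do not determine its order, and the constant $n_0$ resulting from our proof is very large.

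\section{Proofs}

We write $s_1(A)\ge\dots\ge s_n(A)$ for the singular values of $A\in\CC^{n\times n}$, and put $\|A\|=s_1(A)$ and $\|A\|_F^2=\sum_is_i(A)^2$. For vectors, $\|\cdot\|$ is the Euclidean norm. The column vector and the matrix with all entries equal to $1$ are denoted by $\mathbf 1$ and $J$. We assume that $\eps\le\frac12$, put $\rho=1-\eps$, and let $Z=(z_{j,r})=(1+\omega_ja_{j,r})$ be as in Theorem \ref{t3}.

We first show that every diagonal scaling of $Z$ has a gap below its largest singular value. This leads to a scaling $J/n+B$ with $\|B\|\le\rho$, whose permanent can be expanded around $J/n$. The first lemma is a complex relative of Hopf's inequality \cite{Hopf} for positive kernels. For a different approach to complex spectral gaps, see Rugh \cite{Rugh}.

\begin{lemma}\label{l1}
Let $A=DZD'$, where $D,D'$ are invertible complex diagonal matrices. Then
\[
s_2(A)\le\rho\|A\|\quad\text{and}\quad\|A\|_F^2\le\frac{\|A\|^2}{1-\rho^2}.
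\]
\end{lemma}

\begin{proof}
Unitary factors do not change singular values, so we may assume that the diagonal entries $d_j$ of $D$ and $d'_r$ of $D'$ are positive. We may also assume that $\sum_r(d_r')^2=1$. On the hyperplane $H=\{f\in\CC^n\,|\,\sum_rd'_rf_r=0\}$, we have
\begin{equation}\label{form}
\|Af\|^2=\sum_jd_j^2|\omega_j|^2\Big|\sum_ra_{j,r}d'_rf_r\Big|^2.
\end{equation}
This Hermitian form and the equation of $H$ have real coefficients. Hence the maximum of \eqref{form} over the unit vectors of $H$ is attained at a real vector $f$. By the Courant--Fischer theorem, $s_2(A)\le\|Af\|$.

Let $y_r=d'_rf_r$ and $N=\sum_r|y_r|$. The positive and negative parts satisfy $\sum_ry_r^+=\sum_ry_r^-=N/2$. Therefore, for each $j$,
\[
\Big|\sum_ra_{j,r}y_r\Big|+\Big|\sum_ra_{j,r}|y_r|\Big|
=2\max\Big\{\Big|\sum_ra_{j,r}y_r^+\Big|,\Big|\sum_ra_{j,r}y_r^-\Big|\Big\}\le N,
\]
and consequently
\[
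\Big|\sum_rz_{j,r}|y_r|\Big|\ge N-\Big|\sum_ra_{j,r}|y_r|\Big|\ge\Big|\sum_ra_{j,r}y_r\Big|.
\]
For the unit vector $\tilde f=(|f_r|)_r$, we now get $\|Af\|\le\rho\|A\tilde f\|\le\rho\|A\|$ from \eqref{form}. This is the first assertion.

For the second one, let $\mu_j=\sum_r(d'_r)^2a_{j,r}$. Since
\[
(1-\rho^2)(1-\mu_j^2)\le(1-\rho|\mu_j|)^2\le|1+\omega_j\mu_j|^2,
\]
the squared norm of the $j$th row of $A$ is at most
\[
d_j^2\big(|1+\omega_j\mu_j|^2+\rho^2(1-\mu_j^2)\big)\le\frac{d_j^2|1+\omega_j\mu_j|^2}{1-\rho^2}=\frac{|(Ad')_j|^2}{1-\rho^2},
\]
where $d'=(d'_r)_r$ is a unit vector. It remains to sum over $j$.
\end{proof}

The next lemma replaces the Sinkhorn scaling of positive matrices. The idea of minimizing the largest singular value over diagonal scalings is familiar from control theory; see Doyle \cite{Doyle}.

\begin{lemma}\label{l2}
There are invertible complex diagonal matrices $D,D'$ such that $DZD'=J/n+B$, where $B=(b_{j,r})$ has the following properties.
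\begin{enumerate}
\item All row and column sums of $B$ are zero, $\|B\|\le\rho$ and $\|B\|_F^2\le1/\eps$.
\item Every row and every column of $B$ has norm at most $1/(\eps\sqrt n)$.
\item We have $|b_{j,r}|\le9/(n\eps^4)$ for all $j,r\in\set n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $x,y\in\RR^n$, let $\Phi(x,y)=\|(\ee^{x_j+y_r}z_{j,r})\|$. Since $|z_{j,r}|\ge\eps$, we have $\Phi(x,y)\ge\eps\exp(\max_jx_j+\max_ry_r)$. So $\Phi$ attains its minimum on the subspace $\sum_jx_j=\sum_ry_r=0$. Let $A$ be the corresponding matrix and $\sigma=\|A\|$. Choose unit vectors $u,v$ with $Av=\sigma u$ and $A^*u=\sigma v$.

By Lemma \ref{l1}, the singular value $\sigma$ is simple. Hence $\Phi$ is differentiable at the minimizer, with $\partial\Phi/\partial x_j=\sigma|u_j|^2$ and $\partial\Phi/\partial y_r=\sigma|v_r|^2$. The Lagrange conditions give $|u_j|^2=|v_r|^2=1/n$ for all $j,r$. It follows that
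\[
Q=(q_{j,r})=\frac n\sigma\diag(\bar u)\,A\,\diag(v)
\]
is a diagonal scaling of $Z$ with $\|Q\|=1$ and with all row and column sums equal to $1$. Put $B=Q-J/n$. Then $JB=BJ=0$ and $Q^*Q=J/n+B^*B$, so that $\|B\|=s_2(Q)$ and $\|B\|_F\le\|Q\|_F$. Now (a) follows from Lemma \ref{l1}.

(b) Fix a row of $B$, and let $w$ be $\sqrt n$ times its conjugate transpose. Then $w$ is orthogonal to $e=\mathbf1/\sqrt n$. We have to show that $\beta=\|w\|\le1/\eps$, and may assume that $\beta>1$. For $t\ge0$, let $Q_t$ arise from $Q$ by multiplying the chosen row by $\sqrt{1+nt}$. Then
\[
Q_t^*Q_t=\big[(1+t)ee^*+B^*B+tww^*\big]+t(ew^*+we^*).
\]
The continuous function $\Lambda(t)=\|B^*B+tww^*\|$ satisfies $\Lambda(0)<1$ and $\Lambda(t)\ge t\beta^2$. So we can choose $t$ with $\Lambda(t)=1+t$. The matrix in brackets then has largest eigenvalue $1+t$, with multiplicity at least two. The remaining term has norm $t\beta\le(1+t)/\beta$. Weyl's inequality and Lemma \ref{l1} yield
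\[
\frac{1-1/\beta}{1+1/\beta}\le\frac{s_2(Q_t)^2}{s_1(Q_t)^2}\le\rho^2.
\]
Thus $\beta\le(1+\rho^2)/(1-\rho^2)\le1/\eps$. The same argument applied to $Q^T$ treats the columns.

(c) By (b), the rows and columns of $Q$ have squared norm at most $2/(n\eps^2)$. Since $\eps\le|z_{j,r}|\le2$, we have $|q_{j,r}q_{k,s}|\le4\eps^{-2}|q_{j,s}q_{k,r}|$. Taking Euclidean norms with respect to $(k,s)$ gives $|q_{j,r}|\,\|Q\|_F\le8/(n\eps^4)$. As $\|Q\|_F\ge1$, this proves (c).
\end{proof}

From now on, $B$ is the matrix of Lemma \ref{l2}. Let $\per_k(B)$ be the sum of the permanents of all its $k\times k$ submatrices, with $\per_0(B)=1$, and let
\begin{equation}\label{T}
T(t)=\frac{n^n}{n!}\per\Big(\frac Jn+tB\Big)=\sum_{k=0}^n\frac{n^k(n-k)!}{n!}\per_k(B)\,t^k.
\end{equation}
Our aim is to show that $T(1)\ne0$. The following bound will control the terms of high degree. For positive semidefinite doubly stochastic matrices, it is due to Han and Niles-Weed \cite{HNW}.

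\begin{lemma}\label{l3}
If $t\in\CC$ and $\rho|t|<1$, then $|T(t)|\le\prod_{i=1}^n(1-|t|s_i(B))^{-1}$.
\end{lemma}

\begin{proof}
Let $J/n+tB=U\Sigma V^*$ be a singular value decomposition. The diagonal entries $\sigma_1,\dots,\sigma_n$ of $\Sigma$ are $1$ and $|t|s_i(B)$ for $i<n$. Let $\gamma$ be a standard complex Gaussian vector in $\CC^n$, and put $\xi=U\Sigma^{1/2}\gamma$ and $\xi'=V\Sigma^{1/2}\gamma$. Wick's formula gives $\per(J/n+tB)=\EE\prod_j\xi_j\prod_r\overline{\xi'_r}$. Both $\xi$ and $\xi'$ have squared norm $\sum_i\sigma_i|\gamma_i|^2$. By the arithmetic-geometric mean inequality and $\EE|\gamma_i|^{2k}=k!$,
\[
|T(t)|\le\frac1{n!}\EE\Big(\sum_i\sigma_i|\gamma_i|^2\Big)^n
=\sum_{k_1+\dots+k_n=n}\prod_i\sigma_i^{k_i}\le\prod_{i=2}^n\frac1{1-\sigma_i}.\qedhere
\]
\end{proof}

For the terms of low degree, we pass to the logarithm. An expansion of a similar kind underlies the approximation of permanents by McCullagh \cite{McC}. Here we need estimates up to a degree that is much larger than $\sqrt n$.

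\begin{lemma}\label{l4}
Define $c_1,c_2,\dots$ by the identity $\sum_{k\ge0}\per_k(B)t^k=\exp(\sum_{k\ge1}c_kt^k)$ of formal power series. Then
\[
|c_k|\le49\,\eps^{-4}\sqrt k\,\ee^{-\eps k/2}\quad\text{for }1\le k\le\frac{n\eps^8}{288}.
\]
\end{lemma}

\begin{proof}
For $j\in\set n^k$, the sum of $\sgn\alpha$ over all permutations $\alpha$ of $\set k$ with $j\circ\alpha=j$ is $1$ if $j$ is injective, and $0$ otherwise. Hence
\[
\per_k(B)=\frac1{k!}\sum_{\alpha,\beta}\sgn(\alpha\beta)W(\alpha,\beta),\qquad
W(\alpha,\beta)=\sum_{\substack{j,r\in\set n^k\\ j\circ\alpha=j,\ r\circ\beta=r}}\ \prod_{\ell=1}^kb_{j_\ell,r_\ell},
\]
where $\alpha,\beta$ run through the permutations of $\set k$. We associate with $(\alpha,\beta)$ a bipartite multigraph. Its vertices are the cycles of $\alpha$ and those of $\beta$, and its edge $\ell\in\set k$ joins the two cycles containing $\ell$. Then $W(\alpha,\beta)$ is a sum over all labellings of the vertices by elements of $\set n$, and $\sgn(\alpha\beta)W(\alpha,\beta)$ is multiplicative over connected components. By the exponential formula, $k!\,c_k$ is the sum of these terms over the pairs with a connected graph. If there is a vertex of degree one, then $W(\alpha,\beta)=0$ by Lemma \ref{l2}(a).

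Consider a connected graph with all degrees at least two and with $k-g$ vertices. Then $2g$ is the sum of $\deg v-2$ over all vertices $v$. Mark the vertices of degree at least three or, if there are none, one arbitrary vertex. The number $h$ of marked vertices is at most $2g+1$. The edges split into $h+g$ paths, possibly closed, with marked ends and unmarked interior vertices.

Summing over the labels of the interior vertices of a path of length $\ell$ produces an entry of a product $M$ of $\ell$ factors, each equal to $B$ or $B^T$. By Lemma \ref{l2}, the rows and columns of $M$ have norm at most $\rho^{\ell-1}/(\eps\sqrt n)$. So the absolute row and column sums of $M$ are at most $2\rho^\ell/\eps$. Moreover, the entries of $M$ have modulus at most $18\rho^\ell/(n\eps^4)$. For $\ell=1$, this follows from Lemma \ref{l2}(c). For $\ell\ge2$, parts (a) and (b) give the smaller bound $\rho^{\ell-2}/(n\eps^2)$.

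Choose $h-1$ paths that form a spanning tree on the marked vertices. We use the entrywise bound for the other $g+1$ paths, and then sum along the tree, starting at its leaves. This gives
\[
|W(\alpha,\beta)|\le\rho^kn\Big(\frac2\eps\Big)^{h-1}\Big(\frac{18}{n\eps^4}\Big)^{g+1}\le\frac{18}{\eps^4}\rho^k\theta^{2g},
\quad\text{where }\theta=\Big(\frac{72}{n\eps^6}\Big)^{1/2}.
\]
If $\kappa(\alpha)$ is the number of cycles of $\alpha$, then $2g=(k-2\kappa(\alpha))+(k-2\kappa(\beta))$. Therefore
\[
|c_k|\le\frac{18\rho^k}{\eps^4k!}K^2,\quad\text{where }K=\sum_{\alpha\text{ without fixed points}}\theta^{k-2\kappa(\alpha)}.
\]
The number $K/k!$ is the coefficient of $x^k$ in $\exp(\sum_{d\ge2}\theta^{d-2}x^d/d)$, a series with non-negative coefficients. Our assumption on $k$ means that $\theta\sqrt k\le\eps/2$. Putting $x=\sqrt k$, we obtain
\[
K\le\frac{k!}{k^{k/2}}\exp\Big(\frac k2+\frac{\theta k^{3/2}}{3(1-\theta\sqrt k)}\Big)\le\frac{k!}{k^{k/2}}\exp\Big(\frac k2+\frac{\eps k}4\Big).
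\]
The assertion follows from $k!\le\ee\sqrt k\,(k/\ee)^k$, $\rho\le\ee^{-\eps}$ and $18\ee<49$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
By Lemma \ref{l2}, $\per Z$ is a non-zero multiple of $T(1)$. Recall that $n=\eps^{-20}$. All estimates below hold for large $n$, uniformly in $Z$, and $c$ stands for positive absolute constants that may change from line to line. Let
\[
L=\Big\lfloor\frac{\eps^{-12}}{288}\Big\rfloor,\qquad R=\ee^{\eps/4},\qquad
F(t)=\sum_{k=0}^L\per_k(B)t^k,\qquad\Psi(t)=\sum_{k=1}^Lc_kt^k.
\]
We use a gamma integral, as is customary in rook theory; see, e.g., Godsil and McKay \cite{GM}. Let $\tau=n/\Gamma$, where $\Gamma$ is the sum of $n+1$ independent standard exponential variables. Then $\EE\tau^k=n^k(n-k)!/n!$ for $0\le k\le n$. So $\EE F(\tau)$ is the sum of the terms with $k\le L$ in \eqref{T} at $t=1$.

We first bound the other terms. By Lemma \ref{l2}(a), we have $Rs_i(B)\le R\rho\le1-\eps/2$ and $\sum_is_i(B)\le\sqrt{n/\eps}=\eps^{-21/2}$. Lemma \ref{l3} and the inequality $-\log(1-x)\le x+x^2/(1-x)$ for $x\in[0,1)$ show that
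\[
|T(t)|\le\exp(R\eps^{-21/2}+2R^2\eps^{-2})\quad\text{for }|t|=R.
\]
Since $R^{-L}\le\exp(-c\eps^{-11})$, Cauchy's coefficient estimate yields
\begin{equation}\label{tail}
|T(1)-\EE F(\tau)|\le\exp(-c\eps^{-11}).
\end{equation}

Next, Lemma \ref{l4} implies that, for $|t|\le R$,
\begin{equation}\label{psi}
|\Psi(t)|\le\frac{49}{\eps^4}\sum_{k\ge1}\sqrt k\,\ee^{-\eps k/4}\le\eps^{-6},\qquad|\Psi'(t)|=O(\eps^{-13/2}).
\end{equation}
The polynomial $F$ is the Taylor polynomial of order $L$ of $\ee^\Psi$, and the $k$th Taylor coefficient of $\ee^\Psi$ has modulus at most $\exp(\eps^{-6})R^{-k}$. Consequently,
\begin{align}
|F(t)-\ee^{\Psi(t)}|&\le\exp(-c\eps^{-11})&&\text{for }0\le t\le\ee^{\eps/8},\label{near}\\
|F(t)|&\le(L+1)\exp(\eps^{-6})\max\{1,t^L\}&&\text{for }t\ge0.\label{far}
\end{align}
Let $\eta=\eps^{27/4}$. By \eqref{psi}, we have $|\ee^{\Psi(1)}|\ge\exp(-\eps^{-6})$, and $\Psi(t)-\Psi(1)=O(\eps^{1/4})$ for $|t-1|\le\eta$. Hence \eqref{near} gives
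\begin{equation}\label{main}
F(t)=\ee^{\Psi(1)}(1+o(1))\quad\text{uniformly for }t\in[1-\eta,1+\eta].
\end{equation}
Chernoff's bound gives $P(|\tau-1|>\eta)\le2\exp(-cn\eta^2)=2\exp(-c\eps^{-13/2})$. Further,
\[
\EE\tau^{2L}=\prod_{i=0}^{2L-1}\Big(1-\frac in\Big)^{-1}\le\exp\Big(\frac{4L^2}n\Big)\le\exp(\eps^{-4}).
\]
By \eqref{far} and the Cauchy--Schwarz inequality, the event $\{|\tau-1|>\eta\}$ contributes at most $\exp(-c\eps^{-13/2})$ to $\EE|F(\tau)|$. This bound and the one in \eqref{tail} are $o(|\ee^{\Psi(1)}|)$. Together with \eqref{main}, we arrive at
\[
T(1)=\ee^{\Psi(1)}(1+o(1))\ne0.
\]
The statement on $G$ is equivalent to the first one, because
\begin{equation}\label{cayley}
1-p+pz=\frac{1+z}2\big(1+\omega(2p-1)\big)\quad\text{for }z\ne-1,\quad\omega=\frac{z-1}{z+1}.
\end{equation}
This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By \eqref{margin}, $|2p_{j,r}-1|\le1-2\eps\le\rho^2$. Theorem \ref{t3} therefore shows that
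\begin{equation}\label{disc}
\per(1+\omega_j(2p_{j,r}-1))\ne0\quad\text{if }|\omega_j|\le1/\rho\text{ for all }j.
\end{equation}
In \eqref{cayley}, $\re z\ge0$ implies $|\omega|\le1$. This proves (a).

For arbitrary $p_{j,r}\in[0,1]$, the polynomial $\per(1+\omega(2p_{j,r}-1))/n!$ in $\omega$ has real coefficients and constant term $1$. We write it as $\prod_{i=1}^n(1+u_i\omega)$, where $u_i=0$ is allowed. By \eqref{cayley},
\begin{equation}\label{product}
\EE z^{S_n}=\prod_{i=1}^n\frac{1-u_i+(1+u_i)z}2.
\end{equation}
Under \eqref{margin}, we get $|u_i|\le\rho$ from \eqref{disc}. Arrange the $u_i$ in $m$ pairs $(u,v)$, each consisting of two real or two conjugate numbers. For odd $n$, one real number is left, and its factor is the generating function of a Bernoulli variable $Y_0$. The two factors of the $i$th pair multiply to the generating function of a variable $Y_i$ with
\begin{equation}\label{weights}
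\begin{gathered}
P(Y_i=0)=\frac{(1-u)(1-v)}4\ge\frac{\eps^2}4,\qquad
P(Y_i=1)=\frac{1-uv}2\ge\frac\eps2,\\
P(Y_i=2)=\frac{(1+u)(1+v)}4\ge\frac{\eps^2}4.
\end{gathered}
\end{equation}
This proves (b).
\end{proof}

The distributions in \eqref{weights} need not be log-concave, so Theorem \ref{t2} requires a further argument.

\begin{proof}[Proof of Theorem \ref{t2}]
By \eqref{product} and $|u_i|<1$, the numbers $w_k=P(S_n=k)$, $0\le k\le n$, are positive. We show that $w_k^2\ge w_{k-1}w_{k+1}$. Replacing $p_{j,r}$ with $1-p_{j,r}$ if necessary, we may assume that $1\le k\le n/2$.

Let $(Y_i')$ be an independent copy of $(Y_i)$, and put $V_i=Y_i+Y_i'$ and $\Delta=\frac12\sum_{i=0}^m(Y_i-Y_i')$. Let $P_k$ denote conditional probability given $\sum_{i=0}^mV_i=2k$. The required inequality is equivalent to $P_k(\Delta=0)\ge P_k(\Delta=1)$.

Fix a value of $V=(V_0,\dots,V_m)$ with sum $2k$. Let $N$ be the number of its odd entries, and $M$ the number of $i\ge1$ with $V_i\in\{2,4\}$. Given $V$, the variables $\frac12(Y_i-Y_i')$ are independent and symmetric. They equal $\pm\frac12$ at the $N$ odd entries, lie in $\{-1,0,1\}$ at the $M$ indices just described, and vanish otherwise. The conditional characteristic function of the integer-valued variable $\Delta$ thus has the form
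\[
\varphi(t)=\cos^N(t/2)\prod_{\ell=1}^M(1-\gamma_\ell+\gamma_\ell\cos t),\qquad\gamma_\ell\in[0,1].
\]
It is non-negative on $[0,\uppi/2]$, and on all of $[0,\uppi]$ if $M=0$. On $[\uppi/2,\uppi]$, we have $|\varphi|\le2^{-N/2}$. The conditional variance of $\Delta$ is at most $N/4+M\le k$, so that $\varphi(t)\ge\frac12$ for $0\le t\le k^{-1/2}$. Since $1-\cos t\ge t^2/3$ on $[0,1]$,
\begin{equation}\label{diff}
P(\Delta=0\,|\,V)-P(\Delta=1\,|\,V)=\frac1\uppi\int_0^\uppi(1-\cos t)\varphi(t)\,\mathrm dt\ge\frac{k^{-3/2}}{60}-2^{-N/2}1_{\{M\ge1\}}.
\end{equation}

Let $s=4\log_2n$, and let $\mathcal A$ be the set of values of $V$ with sum $2k$, $N\le s$ and $M\ge1$. On $\mathcal A$, we have $2k\le3N+4M+2\le(3s+6)M$. At most $k/2\le n/4$ entries equal $4$, so at least $m-n/4-s\ge n/5+1$ indices $j\ge1$ satisfy $V_j\in\{0,2\}$. Hence there are at least $2kn/(15s+30)$ pairs of distinct indices $i,j\ge1$ with $V_i\in\{2,4\}$ and $V_j\in\{0,2\}$.

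For each such pair, replace $(V_i,V_j)$ with $(V_i-1,V_j+1)$. The new vector has sum $2k$ and at most $s+2$ odd entries, among them those at $i$ and $j$. It can therefore arise in at most $(s+2)^2$ ways. By \eqref{weights}, each odd value of $V_i$ or $V_j$ has probability at least $\eps^3/4$. So the new vector is at least $\eps^6/16$ times as likely as the old one. Double counting gives
\[
P_k(V\in\mathcal A)=O\Big(\frac{s^3}{\eps^6kn}\Big)=O(k^{-3/2}s^3n^{-1/5}).
\]
Averaging \eqref{diff}, we obtain, for $n\ge n_0$,
\[
P_k(\Delta=0)-P_k(\Delta=1)\ge\frac{k^{-3/2}}{60}-n^{-2}-P_k(V\in\mathcal A)>0.
\]

Thus $(w_k)$ is log-concave and, in particular, unimodal. This implies $d_{\mathrm{TV}}(S_n,1+S_n)=\max_kw_k$. By \eqref{weights}, $\Var S_n\ge m\eps^3/8\to\infty$. Theorem \ref{t1} and Lindeberg's theorem show that $S_n$ is asymptotically normal along every sequence of matrices satisfying \eqref{margin}. For log-concave distributions on the integers with variances tending to infinity, asymptotic normality implies the local limit theorem; see Bender \cite{Bender}. Hence $\sqrt{2\uppi\,\Var S_n}\max_kw_k\to1$ along every such sequence, which gives the uniform statement.
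\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
(a) By Theorem \ref{t3}, no limit zero has positive real part. Conversely, let $\re\zeta\le0$. Choose integers $k_0,k_2\ge1$ and $k_1\ge0$ with sum $n$ such that
\[
\frac{(k_0,k_1,k_2)}n\longrightarrow\frac{(|\zeta|^2,-2\re\zeta,1)}{|1-\zeta|^2}.
\]
Let $p_{j,r}=1_{\{j\le k_0\}}$ for $r<n$ and $p_{j,n}=1_{\{j>k_0+k_1\}}$. Then $S_n$ depends only on $\pi^{-1}(n)$, and
\[
\EE z^{S_n}=\frac{z^{k_0-1}}n(k_0+k_1z+k_2z^2).
\]
This polynomial has a zero tending to $\zeta$. The probabilities $\eps+(1-2\eps)p_{j,r}$ satisfy \eqref{margin}, and passing to them multiplies all $u_i$ in \eqref{product} by $1-2\eps$. The zeros are the solutions of $(1+z)/(1-z)=u_i$, so one of them still tends to $\zeta$.

(b) For a real power series $f$ with $f(0)>0$, let $\ell_k(f)$ be the $k$th coefficient of $\log f$. If $f(t)=1+at+bt^2$ with $a,b\ge0$, then $\ell_1(f)=a\ge0$ and $3\ell_3(f)=a^3-3ab\le a^3$. By additivity, every positive multiple of a finite product of such polynomials satisfies
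\begin{equation}\label{necessary}
3\ell_3(f)\le\ell_1(f)^3.
\end{equation}
Suppose that $S_n$ is distributed as a finite sum of independent $\{0,1,2\}$-valued variables. Since $P(S_n=n)>0$, their largest possible values add up to $n$. Subtracting each variable from its largest value, we see that $f_n(t)=n!\,\EE(t/n)^{n-S_n}$ satisfies \eqref{necessary}.

Let $D_d$ be the number of permutations of $d$ objects without fixed points. Conditioning on the number of points moved by $\pi$ gives
\[
f_n(t)=\sum_{d=0}^n\frac{n!}{(n-d)!\,n^d}\,\frac{D_d}{d!}\Big(1-\frac\lambda n+\frac{\lambda t}{n^2}\Big)^{n-d}\Big(\lambda+\Big(1-\frac\lambda n\Big)t\Big)^d.
\]
By dominated convergence and $\sum_dD_dx^d/d!=\ee^{-x}/(1-x)$, the functions $f_n$ converge locally uniformly on $|t|<1-\lambda$ to $f(t)=\ee^{-2\lambda-t}/(1-\lambda-t)$. But
\[
3\ell_3(f)=\frac1{(1-\lambda)^3}>\frac{\lambda^3}{(1-\lambda)^3}=\ell_1(f)^3.
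\]
Hence $f_n$ violates \eqref{necessary} for all sufficiently large $n$.
\end{proof}

\end{document}
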